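\documentclass[12pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Tail Robustness of the Generalized Bridge Prior\\ by One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xiang and Jones showed that, under their generalized bridge prior, the difference between a normal observation and the posterior mean is bounded and vanishes in the tails. We prove this with one integration by parts, without estimating the tail of the marginal density or splitting an integral into a main part and a remainder. The proof covers all values of the hyperparameters and gives an explicit bound and a rate. We also derive their two posterior consistency theorems from a change of variables. The conditional one needs a restriction on the exponent, without which it is false.
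\end{abstract}

\section{Introduction}

Bridge regression \citep{ff} penalizes the residual sum of squares by $\lambda\sum_i|\beta_i|^\alpha$, so that $\alpha=1$ gives the lasso and $\alpha=2$ gives ridge regression. \citet{xj} turned this penalty into a hierarchical prior in which $\alpha$ is random and each coefficient has its own random $\lambda_i$. Their first theorem, which is our main subject and is restated in \citet{zhao}, says that the prior is tail robust: for one observation $Y\sim\text{N}(\beta,1)$, the shrinkage
\[
D(y)=y-E(\beta|y)
\]
is bounded and tends to zero as $|y|\to\infty$.

Results of this type go back to \citet{dawid} and \citet{ohagan}; see \citet{op} for a survey. \citet{km} characterized vanishing shrinkage in the normal location model under regularity conditions on the prior, and \citet{cps} established tail robustness for the horseshoe. The phenomenon is therefore classical, and our concern is with its proof.

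The usual approach writes $D$ as a ratio of two integrals and finds the size of each for large $y$. \citet{xj} take the two components of the prior on $\lambda$ to be equal, symmetrize, and cut the integrals at $y/2$. They bound the denominator from below and the two pieces of the numerator from above, and then compare the resulting integrals over $\alpha$. The recent short argument of \citet{bp} for the horseshoe uses a similar cut together with regular variation. Alternatively, in the tradition of \citet{dawid}, one can divide both integrals by the prior density $\nu(y)$ and pass to the limit. That requires the limit of $\nu(y+t)/\nu(y)$ and an envelope for this ratio which remains valid when $y+t$ is near the spike at zero. On each of these routes, boundedness comes last, from continuity and compactness.

We avoid this asymptotic analysis. Let $m$ be the marginal density of $Y$ and let $M(y)=\sqrt{2\pi}\exp(y^2/2)\,m(y)$, so that $M'/M$ is the posterior mean. One integration by parts gives
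\begin{equation}
\label{eq:key}
0\le (MD)'\le KM
\end{equation}
for an explicit constant $K$. Thus the ratio of the derivatives of $MD$ and $M$ is at most $K/E(\beta|y)$ for $y>0$, and we can argue as in l'H\^opital's rule. The posterior mean is increasing, so $D$ is bounded. But then the posterior mean tends to infinity, so $D$ tends to zero.

The ingredients are known. The formulas for the posterior mean and variance in terms of $m$ are standard \citep{ps}, the integration by parts is Stein's identity \citep{stein}, and bounds on $\beta\nu'(\beta)/\nu(\beta)$ like the one we use appear in admissibility theory \citep[e.g.][]{mt}. We have not seen them combined in this way to prove tail robustness.

\citet{xj} also state conditional and marginal posterior consistency. Their proofs bound the prior mass of a small ball and invoke a theorem of \citet{adlbs}, which rests on the testing method of \citet{schwartz}. We instead compare the posterior density at a point with its value halfway to the truth. Such dilations are familiar from the study of log-concave densities \citep[e.g.][]{lv}, although our posteriors need not be log-concave. This part is independent of the proof of tail robustness.

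Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:final} comments on their scope. The proofs, which use only calculus and elementary probability, are in the appendices.

\section{Hierarchical Model}
\label{sec:model}

In the model of \citet{xj}, $Y|X,\beta,\gamma\sim\text{N}(X\beta,\gamma^{-1}I_n)$, where $X$ is $n\times p$, and
\begin{equation}
\label{eq:prior}
\nu(\beta|\gamma,\lambda,\alpha)=\prod_{j=1}^p c(\alpha)\,\lambda_j^{1/\alpha}
\exp\left\{-\frac{\gamma}{2}\lambda_j|\beta_j|^\alpha\right\},
\qquad
c(\alpha)=\frac{\alpha\gamma^{1/\alpha}}{2^{1/\alpha+1}\Gamma(1/\alpha)}\,.
\end{equation}
The pairs $(\lambda_j,\kappa_j)$ and the exponent $\alpha$ are independent, with
\begin{equation}
\label{eq:hyper}
\begin{gathered}
\lambda_j|\kappa_j\sim(1-\kappa_j)\,\text{Gamma}(e_1,f_1)+\kappa_j\,\text{Gamma}(e_2,f_2),\\
\kappa_j\sim\text{Bern}(1/2),\qquad \alpha\sim\text{Unif}(k_1,k_2).
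\end{gathered}
\end{equation}
The shapes $e_1,e_2$ and rates $f_1,f_2$ are arbitrary positive numbers, and $0<k_1\le1$, $2\le k_2<\infty$. As in their proofs, $\gamma>0$ is held fixed; but see Remark~\ref{rem:general}.

\section{Theory}
\label{sec:theory}

\subsection{Tail Robustness}

Let $Y|\beta\sim\text{N}(\beta,1)$, give $\beta$ the prior \eqref{eq:prior}--\eqref{eq:hyper} with $p=1$, and let $m$ be the marginal density of $Y$. The first assertion below is Theorem 1 of \citet{xj}.

\begin{theorem}
\label{thm:tail}
There is a constant $C_h$, depending only on the hyperparameters, such that $|y-E(\beta|y)|\le C_h$ for all $y$, and
\[
\lim_{|y|\to\infty}\frac{d}{dy}\log m(y)=0\,.
\]
More precisely, if $K=1+k_2\max\{e_1,e_2\}$, then one can take
\[
C_h=\max\left\{1,\frac{K}{E(\beta|Y=1)}\right\},
\qquad\text{and}\qquad
\limsup_{|y|\to\infty}\left|y\,\frac{d}{dy}\log m(y)\right|\le K\,.
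\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

\subsection{Posterior Consistency}

Now let $y_n\sim\text{N}(X_n\beta_n^0,\gamma^{-1}I_n)$, where $\beta_n^0\in\mathbb{R}^{p_n}$ has $m_n$ nonzero entries. Almost sure statements refer to these true distributions. From the assumptions of \citet{xj} we retain the following:
(i) $p_n=o(n)$;
(ii) for some $\Lambda>0$ and all large $n$, the smallest singular value of $X_n$ is at least $\Lambda\sqrt n$;
(iii) $|\beta^0_{nj}|\le b<\infty$ for all $n$ and $j$;
(iv) for some $\rho\in(0,1)$,
\[
m_nt_n^2=o(n),\qquad\text{where } t_n=\sqrt{p_n}\,n^{\rho/2}\log n\,.
\]
Write $Q_n$ for the posterior, $\theta_n=(\lambda_n,\alpha_n,\kappa_n)$, and $B_{n,\epsilon}=\{\beta:\|\beta-\beta_n^0\|>\epsilon\}$. We first condition on a given sequence $\theta_n$.

\begin{theorem}
\label{thm:cond}
Suppose that
\begin{equation}
\label{eq:penalty}
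\sum_{j=1}^{p_n}\lambda_{nj}|\beta_{nj}^0|^{\alpha_n}=o(n)\,.
\end{equation}
Then $Q_n(B_{n,\epsilon}|\theta_n,y_n)\to0$ almost surely for every $\epsilon>0$. In particular, this holds if $\lambda_{nj}=(Ct_n)^{\alpha_n}$ with $C>0$ fixed and $0<\alpha_n\le2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cons}.
\end{proof}

Condition \eqref{eq:penalty} is the analogue of the condition $\lambda_n=o(n)$ of \citet{kf} for bridge estimators.

\begin{remark}
Theorem 2 of \citet{xj} is stated for $\lambda_{nj}=(Ct_n)^{\alpha_n}$ without the restriction $\alpha_n\le2$. Their proof uses this restriction, and it cannot be dropped. Take $p_n=1$, $X_n$ a column of ones, $\beta_n^0=\gamma=C=1$, $\rho=3/4$ and $\alpha_n=4$. Then (i)--(iv) hold, $\lambda_n=n^{3/2}\log^4n$, and the posterior density is $q(\beta)\propto\exp\{-n(\bar y_n-\beta)^2/2-\lambda_n\beta^4/2\}$. Almost surely, uniformly in $\beta\in[1/2,3/2]$,
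\[
q(\beta)/q(\beta/2)\le\exp\{O(n)-15\lambda_n/512\}\to0\,.
\]
Since $\int q(\beta/2)\,d\beta=2$, it follows that $Q_n(B_{n,1/2}|\theta_n,y_n)\to1$.
\end{remark}

The marginal result is Theorem 3 of \citet{xj}. Its hypothesis ties $\lambda_n$ to $\alpha_n$, so we take the marginal posterior to be the one obtained by imposing this relation and integrating over $\alpha_n\sim\text{Unif}(k_1,k_2)$. Here $k_2$ may exceed 2.

\begin{theorem}
\label{thm:marg}
Suppose that $\lambda_{nj}=(C_nt_n)^{\alpha_n}$ for all $j$, where $C_n>0$ and $C_n^2=o(n)$. Then $Q_n(B_{n,\epsilon}|y_n)\to0$ almost surely for every $\epsilon>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cons}.
\end{proof}

The conclusion also holds if $\lambda_n$ is instead integrated against its prior \eqref{eq:hyper}; see Remark~\ref{rem:untied}.

\section{Final Remarks}
\label{sec:final}

The proof of Theorem~\ref{thm:tail} needs only that the prior density is even and satisfies $0\le-\beta\nu'(\beta)\le K\nu(\beta)$. This condition is linear in $\nu$, which is why averaging over the exponent and over the spike and the slab takes no work. It holds for other shrinkage priors as well. For example, the standard horseshoe density is proportional to $\int_0^\infty u\exp(-u^2/2)(u^2+\beta^2)^{-1}du$ and so satisfies it with $K=2$. By Remark~\ref{rem:general}, the same proof gives its tail robustness.

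\appendix

\section{Proof of Theorem~\ref{thm:tail}}
\label{app:tail}

\begin{proof}
Given $\alpha$ and $\kappa=i-1$, integrating out $\lambda$ leaves the prior density $g(\beta)\propto(f_i+\gamma|\beta|^\alpha/2)^{-e_i-1/\alpha}$. For $\beta\ne0$,
\[
-\frac{\beta g'(\beta)}{g(\beta)}=(1+\alpha e_i)\,\frac{\gamma|\beta|^\alpha}{2f_i+\gamma|\beta|^\alpha}\in[0,K]\,.
\]
The marginal prior density $\nu$ is the average of $g$ over $\kappa$ and the compact range of $\alpha$. Hence it is even, bounded, smooth away from zero, and
\begin{equation}
\label{eq:slope}
0\le-\beta\nu'(\beta)\le K\nu(\beta)\,.
\end{equation}

Put $L=\exp(y\beta-\beta^2/2)$ and
\[
M(y)=\sqrt{2\pi}\exp(y^2/2)\,m(y)=\int L\,\nu(\beta)\,d\beta\,.
\]
Differentiating under the integral shows that $\mu=M'/M$ is the posterior mean and that $\mu'=\text{Var}(\beta|y)>0$. Since $M$ is even, $\mu$ and $D=y-\mu=-(\log m)'$ are odd, so we need only consider $y\ge0$.

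Now $MD=yM-M'$ and $(1+y\beta-\beta^2)L=\partial(\beta L)/\partial\beta$, so integration by parts gives
\[
(MD)'=\int(1+y\beta-\beta^2)L\,\nu(\beta)\,d\beta=-\int\beta\nu'(\beta)\,L\,d\beta\,.
\]
There are no boundary terms, because $\beta L\nu(\beta)$ vanishes at $0$ and $\pm\infty$. By \eqref{eq:slope} we obtain \eqref{eq:key}, that is, $0\le(MD)'\le KM$.

As $D(0)=0$, the lower bound gives $D\ge0$. If $a>0$, the upper bound gives $(MD)'\le KM'/\mu(a)$ on $[a,\infty)$, since $M=M'/\mu$ and $\mu$ is increasing. Integrating from $a$ to $y\ge a$ and dividing by $M(y)$,
\begin{equation}
\label{eq:average}
D(y)\le w\,D(a)+(1-w)\frac{K}{\mu(a)}\,,
\qquad
w=\frac{M(a)}{M(y)}=\exp\left(-\int_a^y\mu\right)\le1\,.
\end{equation}

Take $a=1$. Since $D(y)\le y\le1$ on $[0,1]$, we get $D(y)\le\max\{1,K/\mu(1)\}=C_h$ for all $y\ge0$. In other words, $\mu(y)\ge y-C_h$. Now take $a=y-1$ in \eqref{eq:average}. For $y>1+C_h$,
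\[
0\le D(y)\le C_h\exp\{-(y-1-C_h)\}+\frac{K}{y-1-C_h}\,,
\]
which gives both the limit and the rate.
\end{proof}

\begin{remark}
\label{rem:general}
The proof applies to any even density $\nu$ such that $\nu(\beta)$ is nonincreasing and $\beta^K\nu(\beta)$ is nondecreasing on $(0,\infty)$. Such a $\nu$ is locally Lipschitz there and satisfies \eqref{eq:slope} almost everywhere, and the boundary terms still vanish because $\beta\nu(\beta)\le\int_0^\beta\nu$. This class is closed under arbitrary mixtures. Since $K$ does not involve $\gamma$, Theorem~\ref{thm:tail} remains true for $Y|\beta\sim\text{N}(\beta,1)$ if the $\gamma$ in \eqref{eq:prior} is integrated against any proper prior.
\end{remark}

\section{Proofs of Theorems~\ref{thm:cond} and~\ref{thm:marg}}
\label{app:cons}

Both theorems follow from one lemma. We drop the subscript $n$ from $p_n$, $X_n$ and $\beta_n^0$.

\begin{lemma}
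\label{lem:half}
Assume (i) and (ii). Let $\nu_n$ be prior densities on $\mathbb{R}^p$ such that, for some constants $\delta_n\to0$ and all large $n$,
\begin{equation}
\label{eq:half}
\nu_n(\beta^0+2v)\le\exp\{n\delta_n(1+\|v\|)\}\,\nu_n(\beta^0+v)\qquad\text{for all }v\in\mathbb{R}^p.
\end{equation}
Then, for every $\epsilon>0$, the posterior probability of $B_{n,\epsilon}$ tends to zero almost surely.
\end{lemma}

\begin{proof}
Let $z$ be the projection of $y_n-X\beta^0$ on the column space of $X$. Then $\gamma\|z\|^2\sim\chi^2_p$, and Markov's inequality gives $\Pr(\gamma\|z\|^2>\eta n)\le2^{p/2}\exp(-\eta n/4)$ for each $\eta>0$. By (i) and the Borel--Cantelli lemma, $\|z\|=o(\sqrt n)$ almost surely. On this event, (ii) shows that for all large $n$ and all $\|v\|>\epsilon/2$ we have $\|Xv\|\ge2\|z\|$, and hence
\[
\|z-2Xv\|^2-\|z-Xv\|^2=3\|Xv\|^2-2z^TXv\ge2\Lambda^2n\|v\|^2.
\]
The posterior density satisfies $q(\beta^0+v)\propto\exp(-\gamma\|z-Xv\|^2/2)\,\nu_n(\beta^0+v)$. So \eqref{eq:half} gives, for all large $n$ and all $\|v\|>\epsilon/2$,
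\[
q(\beta^0+2v)\le\exp(-\gamma\Lambda^2\epsilon^2n/8)\,q(\beta^0+v)\,.
\]
Since $q$ integrates to one and $p=o(n)$,
\[
\int_{B_{n,\epsilon}}q(\beta)\,d\beta=2^p\int_{\|v\|>\epsilon/2}q(\beta^0+2v)\,dv\le2^p\exp(-\gamma\Lambda^2\epsilon^2n/8)\to0\,.\qedhere
\]
\end{proof}

To check \eqref{eq:half} we use the fact that $\beta_j^0+v_j$ is the midpoint of $\beta_j^0$ and $\beta_j^0+2v_j$, so that
\begin{equation}
\label{eq:mid}
|\beta_j^0+v_j|\le\max\{|\beta_j^0|,\,|\beta_j^0+2v_j|\}\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
By \eqref{eq:mid}, $|\beta_j^0+v_j|^{\alpha_n}\le|\beta_j^0|^{\alpha_n}+|\beta_j^0+2v_j|^{\alpha_n}$. Therefore
\[
\frac{\nu_n(\beta^0+2v|\theta_n)}{\nu_n(\beta^0+v|\theta_n)}\le\exp\left\{\frac\gamma2\sum_j\lambda_{nj}|\beta_j^0|^{\alpha_n}\right\},
\]
and Lemma~\ref{lem:half} applies under \eqref{eq:penalty}. If $\lambda_{nj}=(Ct_n)^{\alpha_n}$ and $\alpha_n\le2$, the sum is at most $m_n(1+C^2b^2t_n^2)=o(n)$.
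\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marg}]
Put $s=C_nt_n$. Then $s\sqrt{m_n}=o(n)$ by (iv), and the marginal prior is
\[
\nu_n(\beta)\propto\int_{k_1}^{k_2}c(\alpha)^p\exp\{-P_\alpha(\beta)\}\,d\alpha,
\qquad
P_\alpha(\beta)=\frac\gamma2\sum_j|s\beta_j|^\alpha.
\]
As we move $\beta$ toward the truth we also move $\alpha$ toward $k_1$. Let $\tilde\alpha=k_1+(\alpha-k_1)/n$, so that $\tilde\alpha\le\alpha$ and $\tilde\alpha\le1+k_2/n$. Take $n$ so large that $bs\sqrt{m_n}\le n$ and $(1+k_2/n)n^{k_2/n}\le2$. Then the derivative of $x^{\tilde\alpha}$ is at most $2$ on $[1,n]$.

Fix $j$, and let $x=s|\beta_j^0+v_j|$ and $u=\max\{1,s|\beta_j^0+2v_j|\}$. If $x\le u$, then $x^{\tilde\alpha}\le u^\alpha$. If $x>u$, then \eqref{eq:mid} forces $\beta_j^0\ne0$ and $x\le bs\le n$, so
\[
x^{\tilde\alpha}\le u^{\tilde\alpha}+2(x-u)\le u^\alpha+2s|v_j|\,.
\]
The second case occurs for at most $m_n$ indices, and always $u^\alpha\le1+|s(\beta_j^0+2v_j)|^\alpha$. Summing over $j$ and using the Cauchy--Schwarz inequality,
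\[
P_{\tilde\alpha}(\beta^0+v)\le P_\alpha(\beta^0+2v)+\gamma p/2+\gamma s\sqrt{m_n}\,\|v\|\,.
\]
Let $R$ be the ratio of the maximum to the minimum of $c$ on $[k_1,k_2]$. We have $c(\alpha)\le Rc(\tilde\alpha)$, $d\alpha=n\,d\tilde\alpha$, and $\tilde\alpha\in[k_1,k_2]$, so
\[
\nu_n(\beta^0+2v)\le nR^p\exp\{\gamma p/2+\gamma s\sqrt{m_n}\,\|v\|\}\,\nu_n(\beta^0+v)\,.
\]
Since $\log n$, $p$ and $s\sqrt{m_n}$ are all $o(n)$, Lemma~\ref{lem:half} applies.
\end{proof}

\begin{remark}
\label{rem:untied}
Suppose instead that the $\lambda_{nj}$ follow \eqref{eq:hyper} with fixed hyperparameters. Given $\alpha$, the coefficients are then independent with a common density $g_\alpha(x)$, which is positive, continuous in $(\alpha,x)$, and decreasing in $|x|$. Let $R=\max_{k_1\le\alpha\le k_2}g_\alpha(0)/g_\alpha(b)$. By \eqref{eq:mid},
\[
g_\alpha(\beta_j^0+v_j)\ge\min\{g_\alpha(b),\,g_\alpha(\beta_j^0+2v_j)\}\ge g_\alpha(\beta_j^0+2v_j)/R\,.
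\]
Multiplying over $j$ and integrating over $\alpha$ gives \eqref{eq:half} with the factor $R^p$. Thus the marginal posterior is strongly consistent under (i)--(iii) alone.
\end{remark}

\end{document}
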